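\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\calS}{\mathcal S}
\newcommand{\calC}{\mathcal C}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\calP}{\mathcal P}
\newcommand{\calR}{\mathcal R}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Skeleton Regression Beyond Lipschitz Smoothness:\\ Optimal Rates and the Cost of Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
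We determine how fast the skeleton-projected regression function can be estimated when the covariate density and the regression function are $\beta$-smooth in $\RR^d$. Wei and Chen proved that skeleton kernel regression has error $O(h)+O_p((nh)^{-1/2})$, which is $n^{-1/3}$ at best, and argued that the boundaries of the Voronoi cells stand in the way of a faster rate. We first show that, for $\beta\ge2$, their estimator has bias $O(h^2)$ at all but finitely many edge points of positive density. We then change the smoothing window and obtain the optimal rate $n^{-\beta/(2\beta+1)}$ with no exceptional points, uniformly over all skeletons. Finally, we find the minimax rates, over all skeletons, of methods that keep only the projected covariates. The rate at the worst point is $n^{-1/3}$ for every $\beta\ge1$. The rate integrated over an edge is $n^{-\beta^*/(2\beta^*+1)}$, where $\beta^*=\min\{\beta,\,2+\beta/(d-1)\}$.
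\end{abstract}

\tableofcontents

\section{Introduction}

Covariates recorded in many coordinates are often scattered around a set of much lower dimension. When they lie exactly on a manifold, local methods converge at rates governed by its dimension \citep{BickelLi,Kpotufe,ChengWu}. For covariates that are only near such a set, \citet{WC} propose skeleton regression. They summarize the covariates by a graph $\calS$, built as in \citet{skelclus}, map each covariate to the graph by a projection $\Pi$, and estimate $m_\calS(s)=\EE(Y\mid \Pi(X)=s)$. Their main theorem concerns a fixed skeleton, with Lipschitz conditions on the projected density and regression function. It states that the skeleton kernel (S-Kernel) estimator with bandwidth $h$ satisfies
\begin{equation}\label{eq:WC}
|\hat m(s)-m_\calS(s)|=O(h)+O_p\big((nh)^{-1/2}\big)
\end{equation}
at a point $s$ of an edge. They raise the question of an $O(h^2)$ bias and argue against assuming the smoothness it would need: the set projected to $s$ is cut out by Voronoi boundaries and need not move differentiably with $s$.

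Later work on regression through a projection makes the smoothness of the projected function part of the model. \citet{WM24} and \citet{SK} study regression functions that factor through the closest-point projection onto a smooth curve. \citet{WM26} pass to manifolds and attain the intrinsic rate for twice-smooth links, up to logarithms. \citet{Bolin} develop penalized regression for data observed directly on a metric graph. These results do not address a regression function that varies within polyhedral fibers, and to our knowledge \eqref{eq:WC} remains the best available rate for $m_\calS$.

Our aim is to replace \eqref{eq:WC} by optimal rates, assuming smoothness only in the ambient space and nothing about $m_\calS$ itself. We show that the unchanged S-Kernel estimator has bias $O(h^2)$ outside an explicit finite set. We introduce a variant with bias $O(h^\beta)$ everywhere, whose error bound does not involve the number or the positions of the knots. This uniformity matters because the default skeleton has about $\sqrt n$ knots and so changes with $n$. The variant uses the original covariates, and our main result, Theorem~\ref{thm:minimax}, measures exactly what is lost by discarding them. Table~\ref{tab:rates} lists the rates.

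\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Data used & At a point & Integrated over an edge\\
\hline
$(X_i,Y_i)$ & $n^{-\beta/(2\beta+1)}$ & $n^{-\beta/(2\beta+1)}$\\
$(\Pi(X_i),Y_i)$ & $n^{-1/3}$ & $n^{-\beta^*/(2\beta^*+1)}$\\
\hline
\end{tabular}
\caption{Minimax absolute error for $m_\calS$ in the worst case over skeletons, for $\beta\ge1$ and $d\ge2$. Here $\beta^*=\min\{\beta,2+\beta/(d-1)\}$.}
\label{tab:rates}
\end{table}

Several ideas we use have precedents. That volumes of parallel sections of a polytope are piecewise polynomial is classical in spline theory \citep{CS,dBH}, and the smoothness statement in Theorem~\ref{thm:fixed} is a weighted relative of this fact. One-dimensional rates for integrals over a hypersurface are known for partial means \citep{Newey} and for integrals on submanifolds \citep{ChenGao}; Theorem~\ref{thm:fiber} rests on the same principle. In boundary discontinuity designs, \citet{CTY} show that reducing a location to a distance causes a first-order bias near kinks. This is the closest analogue we know of our pointwise lower bound. Approximation of a concave function by $M$ linear pieces with error $M^{-2}$ is standard \citep[see][]{Dudley}, as are higher-order kernels and Assouad's method \citep{Tsybakov}. We know of no precedent for the exponent $\beta^*$.

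\emph{Outline.} Section~\ref{sec:framework} recalls the framework and describes the fibers of the projection. Section~\ref{sec:regression} treats three estimators, and Section~\ref{sec:minimax} gives the minimax rates. Section~\ref{sec:conclusion} lists open questions. All proofs are in the appendix.

\section{Skeleton Regression Framework}\label{sec:framework}

In this section, we set up the problem. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\RR^d\times\RR$, where $d\ge2$. The covariate has a Lebesgue density $p$, and $m(x)=\EE(Y\mid X=x)$.

\subsection{Skeleton and Data Projection}

We use the definitions of \citet{WC}. A skeleton $\calS$ consists of distinct knots $V_1,\dots,V_k\in\RR^d$ and open segments, called edges, joining some pairs of them. Edges that cross in $\RR^d$ are regarded as disjoint. The distance $d_\calS$ is path length, and $|\calS|$ is the total length of the edges.

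If the two knots nearest to $x$ are joined by an edge, $\Pi(x)$ is the point of the closed edge nearest to $x$. Otherwise $\Pi(x)$ is the nearest knot. Ties occur on a null set. We write $\nu$ for the law of $\Pi(X)$.

\subsection{Fibers of the Projection}

Fix an edge $e$ and label its endpoints $V_1,V_2$. Let $\ell$ be its length and $u=(V_2-V_1)/\ell$. We write $x=V_1+tu+v$ with $v\perp u$ as $(t,v)$, and identify the edge point $s=V_1+tu$ with $t\in(0,\ell)$. The points whose two nearest knots are $V_1,V_2$ form the convex polyhedron
\[
R_e=\big\{x:\max(\norm{x-V_1},\norm{x-V_2})\le\norm{x-V_j}\text{ for all }j\ge3\big\}.
\]
The \emph{fiber} at $t$ is $F_t=\{v:(t,v)\in R_e\}$. For a function $\phi$ on $\RR^d$, put
\[
G[\phi](t)=\int_{F_t}\phi(t,v)\,dv .
\]
Let $\phi_0=p$, $\phi_1=mp$ and $G_b=G[\phi_b]$ for $b\in\{0,1\}$. By Fubini's theorem, the density $g$ of $\nu$ on $e$ and the projected regression function are
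\begin{equation}\label{eq:ratio}
g=G_0,\qquad m_\calS=G_1/G_0 .
\end{equation}
We always use these versions, with $m_\calS=0$ where $g=0$.

Two geometric notions will be needed. Let $H_s$ be the hyperplane through $s$ orthogonal to $e$, and let $V^*$ be the endpoint of $e$ farther from $s$. We call $s$ \emph{critical} if it is the midpoint of $e$, or if for some $J\subset\{3,\dots,k\}$ the flat
\begin{equation}\label{eq:flat}
\{x:\norm{x-V^*}=\norm{x-V_j}\text{ for all }j\in J\}
\end{equation}
is nonempty and contained in $H_s$.

Next, let $\BB$ be the closed unit ball, let $\calC_e=R_e\cap\BB\cap\{0\le t\le\ell\}$, and let $[t_-,t_+]$ be the range of $t$ on $\calC_e$. The \emph{depth} of $t\in[t_-,t_+]$ is $\min(t-t_-,t_+-t)$. For $\tau>0$, we write $e_\tau$ for the set of points of $e$ with depth at least $\tau$. It is empty if $\calC_e$ is empty.

\subsection{Model and Assumptions}

For $\beta\ge1$ let $q=\lceil\beta\rceil-1$. The H\"older ball $\calH(\beta,L)$ consists of the functions whose derivatives of order $0,\dots,q$ have operator norm at most $L$ and whose $q$th derivative is $(\beta-q)$-H\"older with constant $L$. We use the following conditions.
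\begin{itemize}
\item[\textbf{M}] $|m|\le1$ and $\EE(Y^2\mid X)\le2$.
\item[\textbf{H}] The density $p$ vanishes outside $\BB$, and $p,m\in\calH(\beta,L)$ on $\RR^d$.
\item[\textbf{D}] For every unit vector $u$, every Borel set $F\subset u^\perp$ and $b\in\{0,1\}$, the function $t\mapsto\int_F\phi_b(tu+v)\,dv$ belongs to $\calH(\beta,L)$ on $\RR$.
\item[\textbf{K}] The kernel $K$ is even, square integrable and supported in $[-1,1]$, and $\int K=1$.
\end{itemize}
None of them refers to the skeleton. Condition H implies D with another constant $L$, but D also covers unbounded noise in any dimension. For example, let $X=Z+\sigma N$, where $Z$ has an arbitrary law and $N$ is an independent standard Gaussian vector, and let $m\in\calH(\beta,1)$. The functions in D are then mixtures, of total weight at most one, of functions $t\mapsto m(tu+v)^b\varphi_\sigma(t-a)$, with $\varphi_\sigma$ the $N(0,\sigma^2)$ density. Hence D holds with $L$ depending only on $\beta$ and $\sigma$.

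Unless stated otherwise, $C$, $c$ and the constants in $\asymp$ depend only on $d,\beta,L$ and $K$. In particular, they do not depend on the skeleton.

\section{Skeleton Nonparametric Regression with Higher-Order Smoothness}\label{sec:regression}

In this section, we study three estimators. Each one estimates $G_0$ and $G_1$ and returns $\hat G_1/\hat G_0$ truncated to $[-1,1]$, or $0$ if $\hat G_0\le0$. We call this the truncated ratio, and we set $Y_i^0=1$.

\subsection{Skeleton Kernel Regression}

The S-Kernel estimator $\hat m$ is the truncated ratio of
\[
\hat G_b(s)=\frac1{nh}\sum_{i=1}^nY_i^b\,K\big(d_\calS(\Pi(X_i),s)/h\big).
\]
Apart from the truncation, it is the estimator in \eqref{eq:WC}.

\subsubsection{Convergence on a Fixed Skeleton}

We begin in the setting of \eqref{eq:WC}, where the skeleton does not change with $n$.

\begin{thm}[Second-Order Bias on Edge Points]\label{thm:fixed}
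Assume (M), (H) and (K), and fix a skeleton. Each edge has finitely many critical points. If the knots are affinely independent, the midpoint is the only one. Let $s$ be a noncritical edge point with $g(s)>0$. Then $g$ and $m_\calS$ are $\beta$-H\"older near $s$. If $\beta\ge2$, $h\to0$ and $nh\to\infty$, then, with or without truncation,
\[
|\hat m(s)-m_\calS(s)|=O(h^2)+O_p\big((nh)^{-1/2}\big).
\]
The implied constants here may depend on the skeleton and on $s$.
\end{thm}

The proof is in Appendix~\ref{app:fixed}. Theorem~\ref{thm:fixed} improves the rate from $n^{-1/3}$ to $n^{-2/5}$. Affine independence is generic when $k\le d+1$, so in large dimension one typically loses only one point per edge.

The exception at the midpoint is real. For $V_1=(-1,0)$, $V_2=(1,0)$ and $V_3=(0,1)$, we have $R_e=\{x_2\le-|x_1|\}$. If $p$ is a smooth product density that is positive at the origin and $m(x)=x_2$ on its support, then $m_\calS$ is the mean of the second coordinate given that it is at most $-|x_1|$. This function has a corner at $x_1=0$.

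\subsubsection{Convergence Uniformly over Skeletons}

With many knots, the critical points can be very close together. Convexity of $R_e$ nevertheless bounds their combined effect.

\begin{thm}[Uniform Bounds for S-Kernel]\label{thm:uniform}
Assume (M), (H) and (K), and let $0<2h\le\tau\le1$. For every skeleton and every edge $e$,
\begin{align}
\sup_{s\in e_\tau}g(s)\,\EE|\hat m(s)-m_\calS(s)|&\le C\Big(\frac h\tau+\frac1{\sqrt{nh}}\Big),\label{eq:unif1}\\
\EE\int_{e_\tau}|\hat m-m_\calS|\,d\nu&\le C\Big(\frac{h^2}{\tau^2}+\frac1{\sqrt{nh}}\Big)\qquad\text{if }\beta\ge2.\label{eq:unif2}
\end{align}
\end{thm}

We prove this in Appendix~\ref{app:uniform}. Thus the bias is of order $h^2$ on average, whatever the number of knots.

\subsection{Fiber Kernel Regression}

The S-Kernel window at $t$ is the union of the nearby fibers, whose shape changes irregularly. We replace it by the straight cylinder over the single fiber $F_t$. Writing $X_i=(T_i,U_i)$ in the coordinates of the edge, the fiber kernel (F-Kernel) estimator $\hat m_F$ is the truncated ratio of
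\begin{equation}\label{eq:fiber}
\hat G^F_b(t)=\frac1{nh}\sum_{i=1}^nY_i^b\,K\Big(\frac{T_i-t}h\Big)I(U_i\in F_t).
\end{equation}
The cylinder may include observations that $\Pi$ sends to other parts of the skeleton. Algorithm~\ref{alg:fiber} evaluates \eqref{eq:fiber} in $O(nkd)$ operations without constructing the polyhedron.

\begin{algorithm}[ht]
\caption{F-Kernel regression at the point $t$ of the edge $V_1V_2$}\label{alg:fiber}
\begin{algorithmic}
\State \textbf{Input:} Observations $(X_i,Y_i)$, the knots and a bandwidth $h$.
\State 1. \textbf{Sliding.} Compute $T_i=\langle X_i-V_1,u\rangle$ and $X_i'=X_i+(t-T_i)u$.
\State 2. \textbf{Selection.} Keep observation $i$ if $V_1,V_2$ are the two knots nearest to $X_i'$.
\State 3. \textbf{Averaging.} Return the truncated ratio with weights $K((T_i-t)/h)$ on the kept observations.
\end{algorithmic}
\end{algorithm}

\subsubsection{Convergence on the Edges}

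\begin{thm}[Higher-Order Bias on All Edge Points]\label{thm:fiber}
Assume (M), (D) and (K), and let $\int x^jK(x)\,dx=0$ for $1\le j\le q$. For every dimension, every skeleton, every edge point $s$, every $n$ and every $h>0$,
\begin{equation}\label{eq:fiberbound}
g(s)\,\EE|\hat m_F(s)-m_\calS(s)|\le C_K\Big(Lh^\beta+\sqrt{\frac L{nh}}\Big),
\end{equation}
where $C_K$ depends only on the kernel.
\end{thm}

The proof is in Appendix~\ref{app:fiber}. The choice $h=n^{-1/(2\beta+1)}$ gives the rate $n^{-\beta/(2\beta+1)}$, even at points where $m_\calS$ is not differentiable.

\subsubsection{Convergence on the Knots and on the Whole Skeleton}

At a knot $V$ with $\nu(\{V\})>0$, let $\hat m_F(V)$ be the truncated mean of the responses projected to $V$. At a knot without mass, Proposition~3 of \citet{WC} shows that S-Kernel converges, at the rate \eqref{eq:WC}, to
\[
m_V=\frac1{g_V}\sum_eG_1(0+),\qquad g_V=\sum_eG_0(0+).
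\]
Here the sums run over the incident edges, each parametrized from $V$. At such a knot we define $\hat m_F(V)$ as the truncated ratio of the sums $\sum_e\hat G_b^F(0)$, omitting the edges for which $R_e$ does not meet $\{t>0\}$.

\begin{prop}[Knots and Integrated Error]\label{prop:knots}
Assume the conditions of Theorem~\ref{thm:fiber}.
\begin{itemize}
\item[(a)] If $\nu(\{V\})>0$, then $\EE|\hat m_F(V)-m_\calS(V)|\le12/\sqrt{n\nu(\{V\})}$.
\item[(b)] If $\nu(\{V\})=0$ and $g_V>0$, then $g_V\EE|\hat m_F(V)-m_V|$ is at most the degree of $V$ times the right side of \eqref{eq:fiberbound}.
\item[(c)] If (H) also holds and $h\le1$, then
\[
\EE\int_\calS|\hat m_F-m_\calS|\,d\nu\le C\Big(h^\beta+\sqrt{\frac{|\calS|}{nh}}+\sqrt{\frac kn}\Big).
\]
\end{itemize}
\end{prop}

The proof is also in Appendix~\ref{app:fiber}. Part (b) needs no common orientation of the edges at a knot, since each cylinder extends past the knot along its own edge.

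\subsection{Skeleton Series Regression}\label{sec:series}

We return to estimators that use only the projected data. The corners of $G_b$ limit the accuracy of polynomial approximation. However, their positions are known, and their sizes are determined by the values of a smooth function on the boundary of $\calC_e$. A basis adapted to the skeleton can exploit this. Put
\begin{equation}\label{eq:betastar}
\gamma=2+\frac\beta{d-1},\qquad\beta^*=\min(\beta,\gamma).
\end{equation}

\begin{prop}[Approximation of Fiber Integrals]\label{prop:approx}
Let $I\subset e$ be a closed interval of length $|I|>0$ whose points all have depth at least $|I|$. For every integer $M\ge1$ there is a linear space $\calL_{I,M}$ of bounded functions on $I$, of dimension at most $CM$ and depending only on the skeleton, $I$, $M$ and $\beta$, such that under (H)
\[
\inf_{f\in\calL_{I,M}}\ \sup_{t\in I}|G_b(t)-f(t)|\le CM^{-\beta^*},\qquad b=0,1.
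\]
\end{prop}

Under (H), an edge for which $\calC_e$ has empty interior carries no mass, and we set the estimate to zero there. Otherwise, split $(t_-,t_+)$ into the intervals on which the depth lies between $2^{-j-1}(t_+-t_-)$ and $2^{-j}(t_+-t_-)$, two for each $j\ge1$. On each such interval $I$, take an orthonormal basis $(f_l)$ of $\calL_{I,M}$ in $L^2(I)$ and set
\[
\tilde G_b=\sum_l\Big\{\frac1n\sum_{i:\,\Pi(X_i)\in I}Y_i^bf_l(\Pi(X_i))\Big\}f_l .
\]
The S-Series estimator $\tilde m$ is the truncated ratio of these functions, and is zero on the rest of the edge.

\begin{thm}[Integrated Error from Projected Data]\label{thm:series}
Assume (M) and (H), and let $M=\lceil n^{1/(2\beta^*+1)}\rceil$. For every skeleton and every edge $e$,
\[
\EE\int_e|\tilde m-m_\calS|\,d\nu\le Cn^{-\beta^*/(2\beta^*+1)} .
\]
\end{thm}

Both statements are proved in Appendix~\ref{app:series}. The bound covers the entire edge. It needs no lower bound on the density and no condition on the shape of $R_e$.

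\begin{remark}
Theorems~\ref{thm:uniform}, \ref{thm:fiber} and \ref{thm:series} and Proposition~\ref{prop:knots} hold with the same constants for all skeletons. By conditioning, they apply to a skeleton built by any method from an independent part of the sample.
\end{remark}

\section{Minimax Rates}\label{sec:minimax}

In this section, we show that the rates above are optimal. Let $\calP$ be the set of laws satisfying (M) and (H). Let $W$ stand for either $X$ or $\Pi(X)$, and define
\begin{align*}
\calR_n^{\rm pt}(W)&=\sup_{\calS,\,e}\ \sup_{s\in e_{1/60}}\ \inf_{\check m}\ \sup_{\calP}\ g(s)\,\EE|\check m(s)-m_\calS(s)|,\\
\calR_n^{\rm int}(W)&=\sup_{\calS,\,e}\ \inf_{\check m}\ \sup_{\calP}\ \EE\int_e|\check m-m_\calS|\,d\nu .
\end{align*}
The infima run over all estimators that know the skeleton and observe $(W_i,Y_i)_{i\le n}$. The depth $1/60$ can be replaced by any smaller positive constant.

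\begin{thm}[The Cost of Projection]\label{thm:minimax}
Let $d\ge2$, $\beta\ge1$ and $L\ge L_0$, where $L_0$ depends only on $d$ and $\beta$. For all $n\ge1$,
\begin{align*}
\calR_n^{\rm pt}(X)&\asymp n^{-\beta/(2\beta+1)},&\calR_n^{\rm int}(X)&\asymp n^{-\beta/(2\beta+1)},\\
\calR_n^{\rm pt}(\Pi(X))&\asymp n^{-1/3},&\calR_n^{\rm int}(\Pi(X))&\asymp n^{-\beta^*/(2\beta^*+1)}.
\end{align*}
The pointwise lower bounds need at most $7$ knots, and the integrated ones at most $Cn^{1/5}$ knots. For these knots, they hold for every edge set containing $e$.
\end{thm}

The proof is in Appendix~\ref{app:minimax}. The theorem shows that the obstacle identified by \citet{WC} is genuine in one precise sense: with projected data, no degree of smoothness improves $n^{-1/3}$ at the worst point of the worst skeleton. This is consistent with Theorem~\ref{thm:fixed}, because the worst skeleton changes with $n$.

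For the integrated error there is a phase transition. Projection does not affect the rate if $d=2$ or if $\beta\le2(d-1)/(d-2)$. Beyond this threshold, the benefit of further smoothness is divided by $d-1$. The rate is faster than $n^{-2/5}$ whenever $\beta>2$, but its exponent tends to $2/5$ as $d\to\infty$.

\begin{remark}
The lower bound explains the exponent $\gamma$ in \eqref{eq:betastar}. The boundary of $R_e$ has dimension $d-1$, so it has room for $M$ ridges at mutual distance $\delta\asymp M^{-1/(d-1)}$. We shave a thin wedge off each ridge, so that the wedges project to disjoint intervals and have sections of volume about $M^{-2}$. A $\beta$-smooth function can take independent values $\pm\delta^\beta$ on the wedges. This produces $M$ independent bumps in $m_\calS$ of height $M^{-2}\delta^\beta\asymp M^{-\gamma}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

In this work, we have found how much of the ambient smoothness can be used in skeleton regression. All of it can be used if the original covariates are kept, and Theorem~\ref{thm:minimax} gives the part that survives projection. The faster rates do require $\beta>1$, since the same theorem shows that $n^{-1/3}$ is optimal at $\beta=1$. As in \eqref{eq:WC}, our target is $m_\calS$, and we have not bounded its distance from $m$. We close with three open directions.
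\begin{itemize}
\item \textbf{Restricted skeletons.} Our least favorable knots are not claimed to be $k$-means centers. The rates from projected data may be faster for such centers, or for very few knots.
\item \textbf{Growing dimension.} The constant in Theorem~\ref{thm:fiber} is free of $d$, while those in Theorems~\ref{thm:uniform} and \ref{thm:series} are not. We do not know their optimal dependence on $d$.
\item \textbf{Tuning and computation.} Our choices of $h$ and $M$ use $\beta$, and the basis of S-Series involves integrals in $d-1$ dimensions. Adaptive and practical versions remain to be developed and tested on data.
\end{itemize}

\appendix
\begin{center}{\Large Appendix}\end{center}
\section{Proofs}

\subsection{Two Preliminary Facts}

\begin{lem}\label{lem:ratio}
Let $|a_1|\le a_0$ with $a_0>0$, and let $\hat\mu$ be the truncated ratio of $\hat a_1$ and $\hat a_0$. Then
\[
a_0\,|\hat\mu-a_1/a_0|\le4\big(|\hat a_0-a_0|+|\hat a_1-a_1|\big).
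\]
If $\hat a_0>a_0/2$, the same holds without truncation.
\end{lem}

\begin{proof}
If $\hat a_0\le a_0/2$, the left side is at most $2a_0\le4|\hat a_0-a_0|$. Otherwise, with $\mu=a_1/a_0$,
\[
a_0|\hat a_1/\hat a_0-\mu|\le2|\hat a_1-\mu\hat a_0|\le2|\hat a_1-a_1|+2|\hat a_0-a_0|,
\]
and truncation can only reduce the error.
\end{proof}

The second fact is a polar representation of $G_b$ under (H). Suppose $t_-<t_+$. Join a point of $\calC_e$ with $t=t_-$ to one with $t=t_+$, and let $x_0(t)$ be the point of this segment with coordinate $t$. For a unit vector $\omega\perp u$, put
\[
\rho(t,\omega)=\max\{r\ge0:x_0(t)+r\omega\in\calC_e\},\qquad\bar\rho(t)=\int\rho(t,\omega)\,d\omega .
\]
Here $d\omega$ is surface measure on the unit sphere of $u^\perp$, which is counting measure if $d=2$. Since $\calC_e$ is convex and has diameter at most $2$, each $\rho(\cdot,\omega)$ is concave with values in $[0,2]$, and $\norm{x_0'}\le2/(t_+-t_-)$. The slopes of such a concave function at $t$ lie between $-2/(t_+-t)$ and $2/(t-t_-)$. Consequently,
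\begin{equation}\label{eq:lip}
x_0\text{ and }\rho(\cdot,\omega)\text{ are }(2/\tau)\text{-Lipschitz on }e_\tau .
\end{equation}
As $\phi_b$ vanishes outside $\BB$, polar coordinates around $x_0(t)$ give
\begin{equation}\label{eq:polar}
G_b(t)=\int\Phi_\omega\big(x_0(t),\rho(t,\omega)\big)\,d\omega,\qquad
\Phi_\omega(x,r)=r^{d-1}\int_0^1\phi_b(x+ar\omega)\,a^{d-2}\,da .
\end{equation}
By the product rule $\phi_b\in\calH(\beta,C)$. Hence $\Phi_\omega\in\calH(\beta,C)$ on $\RR^d\times[0,2]$, uniformly in $\omega$. We also note that $g\le C$, that $g=0$ outside $[t_-,t_+]$, and that $t_+-t_-\le2$.

\subsection{Kernel Regression: Fixed Skeleton (Theorem~\ref{thm:fixed})}\label{app:fixed}

\begin{proof}
Each choice of $V^*$ and $J$ in \eqref{eq:flat} produces at most one critical point, so there are finitely many. The direction space of a nonempty flat \eqref{eq:flat} is the orthogonal complement of $\{V_j-V^*:j\in J\}$. If the flat lies in $H_s$, then $u$ is in the span of these vectors, and the knots are affinely dependent.

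Let $s$ be noncritical, with coordinate $t_0$. Near $H_s$, the set $R_e$ is defined by the inequalities $\norm{x-V^*}\le\norm{x-V_j}$, $j\ge3$. Each $x\in H_s\cap\BB$ therefore has a bounded open neighborhood $O$ of one of two kinds. If $x\notin R_e$, we choose $O$ disjoint from $R_e$. If $x\in R_e$, we let $J$ index the inequalities that are equalities at $x$, let $Q$ be the polyhedron defined by these inequalities alone, and choose $O$ with $R_e\cap O=Q\cap O$.

In the second case, the flat \eqref{eq:flat} contains $x$ and is not contained in $H_s$. It thus has a direction vector $a$ with $\langle a,u\rangle=1$, and $Q$ is invariant under translations along $a$. For a smooth function $\zeta$ with compact support in $O$, we get
\[
G[\zeta\phi_b](t)=\int_{Q\cap H_s}(\zeta\phi_b)\big(x'+(t-t_0)a\big)\,dx' .
\]
For $t$ near $t_0$, the integrand is $\beta$-H\"older in $t$ uniformly in $x'$ and vanishes for $x'$ outside a bounded set. So $G[\zeta\phi_b]$ is $\beta$-H\"older near $t_0$. In the first case it is zero.

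Cover the compact set $H_s\cap\BB$ by finitely many such neighborhoods, and take subordinate functions $\zeta_l$ that sum to one near it. By compactness, they sum to one on $\BB\cap\{|t-t_0|\le\epsilon\}$ for some $\epsilon>0$. Hence $G_b=\sum_lG[\zeta_l\phi_b]$ is $\beta$-H\"older near $t_0$. By \eqref{eq:ratio}, so are $g$ and $m_\calS$.

Whenever $[t-h,t+h]\subset(0,\ell)$, the kernel window at $t$ lies inside $e$. Conditions (K) and (M) then give
\begin{align}
\EE\hat G_b(t)-G_b(t)&=\int_0^1K(x)\{G_b(t+hx)+G_b(t-hx)-2G_b(t)\}\,dx,\label{eq:bias}\\
\operatorname{Var}\hat G_b(t)&\le\frac{2\sup g}{nh}\int K^2\le\frac C{nh}.\label{eq:var}
\end{align}
If $\beta\ge2$, then $G_b'$ is Lipschitz near $t_0$, and \eqref{eq:bias} is $O(h^2)$ at $t_0$. In particular, $\hat G_0(t_0)>g(t_0)/2$ with probability tending to one. Lemma~\ref{lem:ratio} finishes the proof.
\end{proof}

\subsection{Kernel Regression: Uniform Bounds (Theorem~\ref{thm:uniform})}\label{app:uniform}

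\begin{proof}
Suppose $e_\tau=[t_1,t_2]$ is nonempty. For $t\in e_\tau$ and $0\le a\le h$, the points $t\pm a$ lie in $e_{\tau/2}$. By \eqref{eq:lip} and \eqref{eq:polar}, $G_b$ is $(C/\tau)$-Lipschitz there. So \eqref{eq:bias} is at most $Ch/\tau$ in absolute value. Together with \eqref{eq:var} and Lemma~\ref{lem:ratio}, this proves \eqref{eq:unif1}.

Now let $\beta\ge2$, and write $\Delta_af(t)=2f(t)-f(t+a)-f(t-a)$. We expand $\Phi_\omega$ to first order at $(x_0(t),\rho(t,\omega))$. By \eqref{eq:lip}, the remainders at $t\pm a$ are at most $Ca^2/\tau^2$. Moreover, $\Delta_ax_0=0$ because $x_0$ is affine, and $\Delta_a\rho(\cdot,\omega)\ge0$ by concavity. Integrating over $\omega$ gives
\[
|\Delta_aG_b(t)|\le C\,\Delta_a\bar\rho(t)+Ca^2/\tau^2 .
\]
Since $\bar\rho$ is $(C/\tau)$-Lipschitz on $e_{\tau/2}$,
\[
\int_{t_1}^{t_2}\Delta_a\bar\rho(t)\,dt=\int_0^a\{\bar\rho(t_1+x)-\bar\rho(t_1-x)+\bar\rho(t_2-x)-\bar\rho(t_2+x)\}\,dx\le Ca^2/\tau .
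\]
Thus \eqref{eq:bias} has $L^1(e_\tau)$ norm at most $Ch^2/\tau^2$. Since $d\nu=g\,dt$, Lemma~\ref{lem:ratio} and \eqref{eq:var} give \eqref{eq:unif2}.
\end{proof}

\subsection{Fiber Kernel Regression (Theorem~\ref{thm:fiber} and Proposition~\ref{prop:knots})}\label{app:fiber}

\begin{proof}[Proof of Theorem~\ref{thm:fiber}]
Fix $t\in[0,\ell)$ and let $f_b(t')=\int_{F_t}\phi_b(t',v)\,dv$. The domain of integration does not vary with $t'$, so $f_b\in\calH(\beta,L)$ by (D). We have $f_b(t)=G_b(t)$ and $\EE\hat G_b^F(t)=\int K(x)f_b(t+hx)\,dx$. Taylor's formula and the vanishing moments give
\begin{equation}\label{eq:fbias}
|\EE\hat G_b^F(t)-G_b(t)|\le Lh^\beta\int|K| .
\end{equation}
By (M),
\begin{equation}\label{eq:fvar}
\operatorname{Var}\hat G_b^F(t)\le\frac2{nh}\int K^2(x)f_0(t+hx)\,dx\le\frac{2L}{nh}\int K^2 .
\end{equation}
The claim follows from Lemma~\ref{lem:ratio}.
\end{proof}

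\begin{proof}[Proof of Proposition~\ref{prop:knots}]
(a) The averages $n^{-1}\sum_iY_i^bI(\Pi(X_i)=V)$ have means $\nu(\{V\})m_\calS(V)^b$ and variances at most $2\nu(\{V\})/n$. Apply Lemma~\ref{lem:ratio} and note that $8\sqrt2<12$.

(b) An omitted edge has $G_b(0+)=0$. For any other edge, $R_e$ contains a point $(t',v')$ with $t'>0$. By convexity, $F_t\supset(1-t/t')F_0+(t/t')v'$ for $0<t<t'$, so each interior point of $F_0$ lies in $F_t$ for all small $t$. Since $R_e$ is closed, each point outside $F_0$ lies outside $F_t$ for all small $t$. The boundary of $F_0$ is null, so dominated convergence gives $\int_{F_t}\phi_b(0,v)\,dv\to G_b(0)$ as $t\downarrow0$. By (D), this integral differs from $G_b(t)$ by at most $Lt$. Hence $G_b(0+)=G_b(0)$. We now use \eqref{eq:fbias} and \eqref{eq:fvar} at $t=0$, sum the errors over the edges, and apply Lemma~\ref{lem:ratio}.

(c) Let $a_e(t)$ be the $(d-1)$-volume of the section of $R_e\cap2\BB$ at $t$. A point outside $2\BB$ stays outside $\BB$ when it is moved by at most $h$. Applying Taylor's formula for each $v$, we may therefore replace the right sides of \eqref{eq:fbias} and \eqref{eq:fvar} by $Ca_e(t)h^\beta$ and $Ca_e(t)/(nh)$. Distinct sets $R_e$ overlap in null sets, so $\sum_e\int_ea_e\,dt\le\operatorname{vol}(2\BB)$. The Cauchy--Schwarz inequality gives $\sum_e\int_e\sqrt{a_e}\,dt\le C\sqrt{|\calS|}$. With Lemma~\ref{lem:ratio}, this bounds the contribution of the edges. By (a), the knots contribute at most $12\sum_V\sqrt{\nu(\{V\})/n}\le12\sqrt{k/n}$.
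\end{proof}

\subsection{Series Regression (Proposition~\ref{prop:approx} and Theorem~\ref{thm:series})}\label{app:series}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
We first choose a partition of $I$. By \eqref{eq:lip}, $x_0$ and $\rho(\cdot,\omega)$ are $(2/|I|)$-Lipschitz on $I$. The right derivative of $\bar\rho$ is monotone and takes values in an interval of length $C/|I|$. Divide that range into $M$ equal parts. Their preimages are intervals, and we intersect them with the partition of $I$ into $M$ equal parts. This gives at most $2M$ blocks of length at most $|I|/M$, inside each of which the slope of $\bar\rho$ varies by at most $C/(M|I|)$.

Let $\rho_M(\cdot,\omega)$ be the piecewise linear interpolant of $\rho(\cdot,\omega)$ at the endpoints of the blocks. The blocks do not depend on $\omega$, so $\int\rho_M\,d\omega$ is the interpolant of $\bar\rho$. Concavity and the slope bounds yield, on all of $I$,
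\begin{equation}\label{eq:sliver}
0\le\rho-\rho_M\le\frac2M,\qquad\int(\rho-\rho_M)\,d\omega\le\frac C{M^2}.
\end{equation}
Let $N_t=\{x_0(t)+r\omega:\rho_M(t,\omega)<r\le\rho(t,\omega)\}$. By \eqref{eq:polar},
\[
G_b(t)=\underbrace{\int\Phi_\omega\big(x_0(t),\rho_M(t,\omega)\big)\,d\omega}_{B_1(t)}+\underbrace{\int_{N_t}\phi_b}_{B_2(t)} .
\]

For $B_1$, note that on each block the path $t\mapsto(x_0(t),\rho_M(t,\omega))$ is affine and has length at most $4/M$. Replace $\Phi_\omega$ by its Taylor polynomial of degree $q$ at the start of this path, and integrate over $\omega$. This shows that on each block $B_1$ is within $CM^{-\beta}$ of a polynomial in $t$ of degree at most $q$.

For $B_2$, put $\delta=M^{-1/(d-1)}\ge1/M$. The nearest-point map onto $\calC_e$ is $1$-Lipschitz. It sends the sphere of radius $2$ onto $\partial\calC_e$, because an outward normal ray from any boundary point meets that sphere. Hence $\partial\calC_e$ is covered by $CM$ sets of diameter at most $\delta$. Each point $x_0(t)+\rho(t,\omega)\omega$ is on $\partial\calC_e$, so by \eqref{eq:sliver} the set $\bigcup_{t\in I}N_t$ lies within $2\delta$ of $\partial\calC_e$. It is therefore covered by $CM$ disjoint Borel sets $Q_l$ of diameter at most $5\delta$.

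On each $Q_l$, the function $\phi_b$ is within $C\delta^\beta$ of a polynomial of degree at most $q$. The $(d-1)$-volume of $N_t$ is at most $2^{d-2}\int(\rho-\rho_M)\,d\omega\le CM^{-2}$. So $B_2$ is uniformly within $C\delta^\beta M^{-2}=CM^{-\gamma}$ of a linear combination of the functions
\begin{equation}\label{eq:basis}
t\mapsto\int_{N_t\cap Q_l}x^\alpha\,dx,\qquad|\alpha|\le q .
\end{equation}

Let $\calL_{I,M}$ be spanned by the functions \eqref{eq:basis} and the piecewise polynomials of degree at most $q$ on the blocks. It has dimension at most $CM$, does not depend on $\phi_b$, and approximates $G_b$ within $C(M^{-\beta}+M^{-\gamma})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
Each interval $I$ of level $j$ in Section~\ref{sec:series} satisfies the hypothesis of Proposition~\ref{prop:approx} and has $|I|\le2^{-j}$. On $I$, the mean of $\tilde G_b$ is the orthogonal projection of $G_b$ onto $\calL_{I,M}$. Each estimated coefficient has variance at most $(2/n)\int_If_l^2g\le C/n$. Therefore
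\[
\EE\int_I(\tilde G_b-G_b)^2\,dt\le C\big(|I|M^{-2\beta^*}+M/n\big),
\]
and the Cauchy--Schwarz inequality gives
\[
\EE\int_I|\tilde G_b-G_b|\,dt\le C\big(|I|M^{-\beta^*}+\sqrt{|I|M/n}\big).
\]
The sum over all intervals is at most $C(M^{-\beta^*}+\sqrt{M/n})$. Lemma~\ref{lem:ratio} and the choice of $M$ complete the proof.
\end{proof}

\subsection{Minimax Rates (Theorem~\ref{thm:minimax})}\label{app:minimax}

The upper bounds are already available. For $W=X$, use Theorem~\ref{thm:fiber} with $h=n^{-1/(2\beta+1)}$, and integrate over $[t_-,t_+]$ for the integrated error. For $W=\Pi(X)$, use \eqref{eq:unif1} with $h=n^{-1/3}/120$, and Theorem~\ref{thm:series}. For the lower bounds we use the following form of Assouad's lemma.

\begin{lem}\label{lem:assouad}
Fix a skeleton, an edge $e$ and a density $p$ as in (H). Let $\psi_1,\dots,\psi_M$ be continuous functions with $\sum_i|\psi_i|\le1/2$. Suppose that at each point of $e$ at most one of the functions $G[\psi_ip]$ is nonzero, and that
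\begin{equation}\label{eq:info}
n\,\EE\big[\EE(\psi_i(X)\mid W)^2\big]\le1/12\qquad\text{for all }i .
\end{equation}
For $\xi\in\{-1,1\}^M$, let $Y\in\{-1,1\}$ have regression function $m=\sum_i\xi_i\psi_i$. Then every estimator based on $n$ copies of $(W,Y)$ satisfies, for all $s\in e$,
\[
2^{-M}\sum_\xi g(s)\,\EE_\xi|\check m(s)-m_\calS(s)|\ge\frac12\sum_i|G[\psi_ip](s)| .
\]
\end{lem}

\begin{proof}
Suppose $G[\psi_ip](s)\ne0$, so that $g(s)m_\calS(s)=\xi_iG[\psi_ip](s)$. Pair each $\xi$ with the vector that differs from it in coordinate $i$ only. The law of $W$ does not depend on $\xi$. Given $W$, the response is a sign with mean $\sum_j\xi_j\EE(\psi_j(X)\mid W)\in[-1/2,1/2]$. The Kullback--Leibler divergence between signs with means $a$ and $a'$ is at most their $\chi^2$ divergence $(a-a')^2/(1-a'^2)$. By \eqref{eq:info}, the divergence between the two laws of the sample is at most $(16/3)/12=4/9$. By Pinsker's inequality, their total variation distance is at most $1/2$. For every value of $\check m(s)$, the two losses sum to at least $2|G[\psi_ip](s)|$. So the two risks sum to at least $|G[\psi_ip](s)|$, and we average over the pairs.
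\end{proof}

These laws satisfy (M), and integrating the conclusion over $s$ gives a lower bound on the integrated error.

We carry out the constructions in the ball $40\BB$ and shrink them by the factor $40$ at the end. This leaves the integrated error unchanged and multiplies $g$ and all H\"older norms by constants. Fix a smooth density $p$ that vanishes outside $40\BB$ and equals a constant $p_0>0$ on $35\BB$. Choose $L_0\ge1$ so that its rescaled version lies in $\calH(\beta,L_0)$.

Write $x=(t,w,y)\in\RR\times\RR^{d-2}\times\RR$ and $z=(t,w)$. If $d=2$, the coordinate $w$ and the integrals over it are omitted. The edge $e$ joins $V_1=0$ and $V_2=(30,0,0)$. In any dimension, $\chi$ denotes a fixed smooth function with values in $[0,1]$ that equals $1$ on the ball of radius $1/8$ and vanishes outside the ball of radius $1/4$. The constant $\epsilon>0$ will be taken small.

\subsubsection{The Lower Bound $n^{-\beta/(2\beta+1)}$}

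Use only the two knots $V_1,V_2$. Let $h=n^{-1/(2\beta+1)}$, $M=\lceil1/h\rceil$, $t_i=10+ih$ and $\psi_i(x)=\epsilon h^\beta\chi((t-t_i)/h)$. The supports are disjoint, and the derivatives of order $j\le q+1$ of $\sum_i\xi_i\psi_i$ are bounded by $C\epsilon h^{\beta-j}$. Hence this sum lies in $\calH(\beta,C\epsilon)$. Also $n\EE\psi_i(X)^2\le C\epsilon^2$, so \eqref{eq:info} holds for both choices of $W$ when $\epsilon$ is small.

Here $G[\psi_ip](t)=\epsilon h^\beta\chi((t-t_i)/h)g(t)$, and $g\asymp1$ on $[9,13]$. The point $t_1$ has depth greater than $1/60$ after shrinking. Lemma~\ref{lem:assouad} shows that all four risks are at least $ch^\beta$.

\subsubsection{A Skeleton with Shaved Ridges}

Let $0<\delta\le1$ and $0<\eta\le\delta/16$. Take points $z_i=(t_i,w_i)$, $1\le i\le M$, within distance $1/2$ of $(10,0)$, such that
\begin{equation}\label{eq:sep}
\norm{z_i-z_j}\ge\delta\quad\text{and}\quad|t_i-t_j|\ge2\eta\qquad\text{for }i\ne j .
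\end{equation}
For $a\in\{0,\eta\}$ and a constant $\lambda>0$, define
\[
A_a(z)=4t-35+\lambda\min_i\Big\{\norm{z_i}^2-2\langle z,z_i\rangle-\frac\delta2\max(|t-t_i|,a)\Big\}.
\]
The function $A_0$ is a minimum of $2M$ affine functions, and $A_\eta$ is a minimum of $3M$. Each of these differs from $4t-35$ by $\lambda$ times an affine function with uniformly bounded coefficients. Put
\[
P=\{x:-A_\eta(z)\le y\le A_0(z)\},\qquad
\Omega=\{x:|t-10|\le\tfrac34,\ \norm w\le\tfrac34,\ |y|\le9\}.
\]
Let $V_3,V_4,\dots$ be the reflections of $V_2$ in the distinct hyperplanes defining $P$. There are at most $5M+2$ knots in all. Let the edge set be any set containing $e$.

The reflections of $V_2$ in the hyperplanes $y=\pm(4t-35)$ are $(-10,0,\pm10)$, and $4t-35\in[2,8]$ on $\Omega$. By continuity we can fix $\lambda>0$, depending at most on $d$, so that the following hold: $V_2$ strictly satisfies every inequality defining $P$; each $V_j$ with $j\ge3$ is within $1/10$ of one of $(-10,0,\pm10)$; and $A_0,A_\eta\in[3/2,17/2]$ on $\Omega$.

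We now identify the projection on $\Omega$. By construction,
\[
P=\{x:\norm{x-V_2}\le\norm{x-V_j}\text{ for all }j\ge3\},
\]
so $R_e$ and $P$ coincide on $\{t<15\}$. For $x\in\Omega$ we have $t<15$ and $\norm x<15$, and for $j\ge3$,
\begin{equation}\label{eq:obtuse}
\langle x,V_j\rangle\le-10\cdot9.25+10\cdot9+1.5<0 .
\end{equation}
Thus $V_1=0$ is the knot nearest to $x$. If $x\in\Omega\setminus P$, the second nearest knot is some $V_j$ with $j\ge3$. By \eqref{eq:obtuse}, $\Pi(x)=V_1$ whether or not $V_1V_j$ is an edge. Finally, $\Omega\cap\{|y|>17/2\}$ is disjoint from $P$, and $\Omega\cap\{|y|\le3/2\}$ is contained in $P$. Therefore
\begin{equation}\label{eq:mass}
\nu(\{V_1\})\ge c,\qquad g(t)\asymp1\quad\text{for }|t-10|\le3/4 .
\end{equation}

Next we define the perturbations. Fix a smooth odd function $\theta$ with $|\theta|\le1$ that equals $1$ on $[3/2,17/2]$ and vanishes outside $[-9,9]$. Let
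\[
\psi_i(x)=\epsilon\,\delta^\beta\,\chi\big((z-z_i)/\delta\big)\,\theta(y).
\]
These functions have disjoint supports inside $\Omega$. As before, $\sum_i\xi_i\psi_i\in\calH(\beta,C\epsilon)$, so (H) holds after shrinking when $\epsilon$ is small.

Suppose $\norm{z-z_i}\le\delta/4$. We claim that the minima defining $A_0$ and $A_\eta$ are both attained at $i$. Add $\norm z^2$ to every term. The $i$th term becomes at most $\delta^2/16$. For $j\ne i$, the distance $D=\norm{z-z_j}$ is at least $3\delta/4\ge\eta$, so the $j$th term becomes at least $D^2-\delta D/2\ge3\delta^2/16$. This proves the claim. Because $\theta$ is odd, it follows that
\[
\int_{-A_\eta(z)}^{A_0(z)}\theta(y)\,dy=\int_{A_\eta(z)}^{A_0(z)}\theta(y)\,dy=A_0(z)-A_\eta(z)=\frac{\lambda\delta}2\big(\eta-|t-t_i|\big)_+ .
\]
For $|t-t_i|\le\eta\le\delta/16$ we have $\int\chi((z-z_i)/\delta)\,dw\asymp\delta^{d-2}$. Since $p=p_0$ on $\Omega$, we obtain
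\begin{equation}\label{eq:tent}
G[\psi_ip](t)\asymp\epsilon\,\delta^{\beta+d-1}\big(\eta-|t-t_i|\big)_+\qquad\text{on }e .
\end{equation}
By \eqref{eq:sep}, at most one of these functions is nonzero at any $t$.

It remains to bound the information in the projected data. Let $\bar\psi_i(s)=\EE(\psi_i(X)\mid\Pi(X)=s)$. On $e$ it equals $G[\psi_ip]/g$. It vanishes outside $e\cup\{V_1\}$, because almost every point of $\Omega$ is projected into this set. Since $\int\psi_ip=0$, we have $\nu(\{V_1\})\bar\psi_i(V_1)=-\int_eG[\psi_ip]\,dt$. Then \eqref{eq:mass} and \eqref{eq:tent} give
\begin{equation}\label{eq:kl}
\int\bar\psi_i^2\,d\nu\le C\epsilon^2\delta^{2(\beta+d-1)}(\eta^3+\eta^4)\le C\epsilon^2\delta^{2(\beta+d-1)}\eta^3 .
\end{equation}

\subsubsection{The Lower Bounds for Projected Data}

For the pointwise bound, take $M=1$, $z_1=(10,0)$, $\delta=1$ and $\eta=n^{-1/3}/16$. There are at most $7$ knots. By \eqref{eq:kl}, condition \eqref{eq:info} holds for a small constant $\epsilon$. After shrinking, the point $t_1$ has depth at least $(3/4)/40>1/60$. Lemma~\ref{lem:assouad} and \eqref{eq:tent} at $t_1$ give
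\[
\calR_n^{\rm pt}(\Pi(X))\ge cn^{-1/3}.
\]

For the integrated bound, let $N$ be the smallest positive integer with $N^{d-1}\ge n^{1/(2\gamma+1)}$, and put
\[
M=N^{d-1},\qquad\delta=\frac1{2dN},\qquad\eta=\frac{\delta N^{2-d}}{16}.
\]
Then $M\asymp n^{1/(2\gamma+1)}\le n^{1/5}$ and $\eta\asymp\delta^{d-1}\asymp1/M$. Index the points by $i=(i_1,\dots,i_{d-1})\in\{0,\dots,N-1\}^{d-1}$, and set
\[
t_i=10+\delta\sum_{l=1}^{d-1}i_lN^{1-l},\qquad w_i=\delta\,(i_2,\dots,i_{d-1}).
\]
Each coordinate of $z_i-(10,0)$ lies in $[0,1/(2d)]$, so $z_i$ is within $1/2$ of $(10,0)$. The numbers $t_i-10$ are distinct multiples of $\delta N^{2-d}=16\eta$. Two points with different $w_i$ are at least $\delta$ apart, and two points with the same $w_i$ differ by at least $\delta$ in $t$. Thus \eqref{eq:sep} holds.

Since $\delta^{\beta+d-1}\eta\asymp M^{-\gamma}$, the bound \eqref{eq:kl} is at most $C\epsilon^2M^{-2\gamma-1}\le C\epsilon^2/n$. So \eqref{eq:info} holds for a small constant $\epsilon$. Integrating the conclusion of Lemma~\ref{lem:assouad} and using \eqref{eq:tent}, we get
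\[
\calR_n^{\rm int}(\Pi(X))\ge cM\delta^{\beta+d-1}\eta^2\ge cM^{-\gamma}\ge cn^{-\gamma/(2\gamma+1)} .
\]
Together with the lower bound $cn^{-\beta/(2\beta+1)}$, this gives $cn^{-\beta^*/(2\beta^*+1)}$ and completes the proof of Theorem~\ref{thm:minimax}.\hfill$\square$

\end{document}
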